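\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\lat}{\mathcal P}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\one}{\mathbf 1}
\newcommand{\xs}{x^\star}
\newcommand{\Xh}{\widehat X}
\newcommand{\Esc}{\mathcal E_{\sf sc}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
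\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}
\title{A Short Proof that Diffusion Priors are Efficient for Sparse Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pretrained diffusion models are widely used as priors in inverse problems, but polynomial-time guarantees beyond log-concave priors are scarce. Lee, Xu and Chi recently proved two such guarantees for a Bernoulli--Gaussian prior: from a near-optimal number of measurements, an annealed Langevin sampler recovers a fixed sparse signal, and it samples the posterior of a signal drawn from the prior. We give a simpler proof of both theorems, for the same algorithm and sensing matrices and with the same measurement, iteration and error bounds. The sampler is analyzed through one inequality of Donsker--Varadhan type. The movement of its targets and the errors at both ends of the schedule are controlled by a single free energy. Recovery follows from a direct comparison with a product measure.
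\end{abstract}

\noindent\textbf{Keywords:} diffusion models, annealed Langevin dynamics, posterior sampling, sparse recovery

\tableofcontents

\section{Introduction}

A diffusion model describes a distribution through the scores of its Gaussian smoothings \citep{SE19}. Accurate scores suffice to sample that distribution in polynomial time \citep{CCL23}. In an inverse problem one wants to sample it conditionally on measurements, and a common approach is to add a likelihood gradient to the learned score \citep{JAD21}.

\subsection{Diffusion models as sparse priors}

Conditioning can make sampling computationally hard even when the scores are accurate \citep{GJP24}, so a positive result must use the structure of the problem. \citet{LXC26} obtained one for compressed sensing with a Bernoulli--Gaussian prior. They proved that likelihood-guided annealed Langevin dynamics achieves recovery and posterior sampling in polynomial time. For random designs, the number of measurements is linear in the sparsity up to logarithms. Their proof, the only one known to us, is long, and they list its simplification as a direction for further work.

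\subsection{Our contribution}

We reprove both of their theorems at full strength (Theorems~\ref{thm:rec} and~\ref{thm:samp}), using none of their lemmas as a black box. The simplifications are as follows.
\begin{itemize}
\item \emph{The sampler.} The original proof compares each update with a proximal sampler in Hellinger distance, and uses a quadratic transform to cancel variance terms against the movement of the target. We pay for that movement with a shift of the starting point in Girsanov's theorem. The resulting one-step inequalities simply add up.
\item \emph{The targets.} One free energy bounds the movement of the targets, the initialization error and the early stopping error. This removes a Hellinger length estimate and a separate comparison of posteriors with different noise covariances.
\item \emph{The variance inequality.} We apply the Efron--Stein inequality before introducing gradients. The only non-log-concave Poincar\'e inequality left to prove is one-dimensional.
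\item \emph{Terminal accuracy.} We bound one exponential moment of the error by a product over coordinates. No classification into good and bad supports, Schur complements, or analysis of individual mixture components is needed.
\item \emph{The sensing matrix.} The matrix condition is used at one level at a time, so resolvent estimates that are uniform over the levels are unnecessary.
\end{itemize}

\subsection{Related works}

Several ideas below come from \citet{LXC26}: the latent representation, the conditioning of two replicas on the union of their supports, the containment argument, and the integrated variance bound that we restate in Lemma~\ref{lem:free}(b). So do the use of a fractional moment for false positives, the removal of columns from the resolvent, and the treatment of bases and frames. As in their paper, the weak interaction is decoupled by the Gaussian field of \citet{BB19}.

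Our analysis of the sampler is closest to that of \citet{GTC25}, who bound the error of annealed Langevin dynamics by the Wasserstein action of the targets using Girsanov's theorem. Here only a weak Poincar\'e inequality \citep{RW01} is available; see \citet{HMRW24} for its use in annealing. We therefore restrict the Donsker--Varadhan formula to bounded test functions, in the spirit of \citet{DM22}. The shifted Girsanov argument goes back to \citet{ATW06} and was developed for discretizations by \citet{AC24}. Our use of the Hopf--Lax formula follows \citet{BGL01} and \citet{Kuw10}. Earlier samplers designed for the spike-and-slab prior with sparsity $s$ needed about $s^3$ and then $s^{3/2}$ measurements \citep{KSTZ25,KSTZ26}.

\paragraph{Notation.} The letters $c,C$ denote positive universal constants that may change from line to line. We write $\mu f=\int f\,d\mu$, and a dot denotes $\partial_t$. The norm $\norm\cdot$ is Euclidean or spectral, and $\norm\cdot_{\rm F}$ is the Frobenius norm. For $J\subseteq[n]$, $A_J$ consists of the columns of $A$ indexed by $J$, and $B_{JJ}$ is a principal submatrix of $B$.

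\section{Problem formulation}

We observe
\[
 y=A\xs+\sigma\zeta,\qquad \zeta\sim\cN(0,I_m),
\]
where $A\in\R^{m\times n}$, $m\le n$, and $\sigma>0$ is known. The matrix, the signal and the noise are independent. We write $S=\supp\xs$.

\paragraph{Sparse signal prior.} For $1\le s\le n/2$, the Bernoulli--Gaussian prior and its odds are
\[
 p_\star=\Bigl[\Bigl(1-\frac sn\Bigr)\delta_0+\frac sn\,\cN(0,1)\Bigr]^{\otimes n},\qquad
 \omega=\frac s{n-s}\in\Bigl[\frac sn,\frac{2s}n\Bigr].
\]
The posterior is $p_\star(dz\mid y)\propto e^{-\norm{y-Az}^2/2\sigma^2}p_\star(dz)$.

\paragraph{Goal.} Let $p_t=p_\star*\cN(0,tI_n)$. Given estimates $\widehat s_t$ of the scores $\nabla\log p_t$, we want to estimate $\xs$ or to sample the posterior.

\section{Diffusion-based inverse solver}\label{sec:alg}

We use the algorithm and the parameters of \citet{LXC26} without change.

\paragraph{Tilted targets.} The target at level $t>0$ is
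\[
 \Pi_t(x)\propto p_t(x)\,e^{-\norm{Ax-y}^2/2a_t},\qquad a_t=\sigma^2+2t .
\]

\paragraph{Annealed Langevin sampler.} Given a number of steps $N$ and a terminal level $0<\tau\le1$, set
\begin{gather*}
 T=\frac n\tau,\qquad t_j=T(\tau/T)^{j/N},\qquad h_j=\gamma t_j,\\
 \gamma=\Bigl[\frac{m(1+R)}{nN^2}\Bigr]^{1/3},\qquad R=\frac n{s\sigma\max\{1,\sigma\}} .
\end{gather*}
Draw $\Xh_0$ from the Gaussian law $\rho_0\propto\exp(-\norm x^2/2T-\norm{Ax-y}^2/2a_T)$. With independent $\xi_j\sim\cN(0,I_n)$, iterate
\begin{equation}\label{eq:alg}
 \Xh_{j+1}=\Xh_j+h_j\Bigl[\widehat s_{t_j}(\Xh_j)+\frac{A^\top(y-A\Xh_j)}{a_{t_j}}\Bigr]+\sqrt{2h_j}\,\xi_j,\qquad0\le j<N .
\end{equation}
The drift is $b_j+\Delta_j$, where $b_j=\nabla\log\Pi_{t_j}$ and $\Delta_j=\widehat s_{t_j}-\nabla\log p_{t_j}$. Let $\rho_N$ be the law of $\Xh_N$ given $(A,y)$.

\section{Main theorems}

Fix $0<\varepsilon<1$ and abbreviate
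\[
 \ell=\log\frac{en}\varepsilon,\qquad L=\log\frac{en}{\varepsilon\min\{1,\sigma\}},\qquad\Lambda=\log\frac{en}\tau .
\]

\begin{definition}[Matrix families]\label{def:fam}
We consider three families, with parameters $\kappa,\kappa_b,\kappa_f\ge1$ and a sample size function $\mathfrak m$.
\begin{enumerate}
\item \emph{Sub-Gaussian entries.} The $\sqrt mA_{ij}$ are i.i.d.\ with mean $0$, variance $1$ and $\E e^{mA_{ij}^2/\kappa^2}\le2$. Here $\mathfrak m(K)=\kappa^8KL^4$.
\item \emph{Subsampled bases.} $A$ is $\sqrt{n/m}$ times a uniformly random set of $m$ rows of an orthogonal matrix whose entries are at most $\kappa_b/\sqrt n$ in magnitude. Here $\mathfrak m(K)=\kappa_b^2KL^7$.
\item \emph{Deterministic frames.} $AA^\top=(n/m)I_m$, the columns are unit vectors, and $|\langle A_i,A_j\rangle|\le\kappa_f/\sqrt m$ for $i\ne j$. Here $\mathfrak m(K)=\kappa_f^2K^2L^4$.
\end{enumerate}
\end{definition}

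\paragraph{Score estimation error.} Define
\[
 \Esc(\xs)=\E_{A,\zeta}\sum_{j<N}h_j\,\Pi_{t_j}\norm{\Delta_j}^2,\qquad\Esc=\E_{X^\star\sim p_\star}\Esc(X^\star).
\]
The next two theorems are Theorems~1 and~2 of \citet{LXC26}, with an explicit constant $2$ in front of the score error. In both, $A$ is from Definition~\ref{def:fam} and $c,C$ are suitable universal constants.

\subsection{Recovery guarantees for fixed signals}

\begin{theorem}[Recovery]\label{thm:rec}
Let $\xs$ be $k$-sparse. Suppose that
\begin{equation}\label{eq:rec-hyp}
 \tau\le c\min\Bigl\{\frac{\sigma^2}n,\varepsilon\Bigr\},\quad s\sigma\sqrt\ell\le c,\quad
 \min_{i\in S}|\xs_i|\ge C\sigma\sqrt L,\quad\sigma\norm\xs\le c(\sqrt k+\ell),
\end{equation}
and that
\[
 m\ge C\,\mathfrak m\bigl(1+s+k+\norm\xs^2\bigr),\qquad N\ge C\frac{n^6\Lambda^6}{ms^2\sigma^2\varepsilon^3}.
\]
Then $\norm{\Xh_N-\xs}\le C\sigma(\sqrt k+\ell)$ with probability at least $1-\varepsilon-2\Esc(\xs)$.
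\end{theorem}

The second condition in \eqref{eq:rec-hyp} forces $\sigma\le c$, so here $L=\log(en/(\varepsilon\sigma))$.

\subsection{Posterior sampling guarantees}

Let $\cD_t(x,\cdot)$ be the law of $Z\sim p_\star$ given $Z+\sqrt t\,\xi=x$, where $\xi$ is an independent standard Gaussian vector. The final output $\widehat Z\sim\cD_\tau(\Xh_N,\cdot)$ has law $\rho_N\cD_\tau$ given $(A,y)$.

\begin{theorem}[Posterior sampling]\label{thm:samp}
Let the signal be $X^\star\sim p_\star$. Suppose that
\[
 \tau\le c\min\Bigl\{\varepsilon^2,\frac{\varepsilon\sigma^2}{n^2(1+s/\sigma^2)}\Bigr\},\quad
 m\ge C\,\mathfrak m\Bigl(s+\log\frac1\varepsilon\Bigr),\quad N\ge C\frac{n^4(1+R)^2\Lambda^6}{m\varepsilon^6}.
\]
Then $\E\,\TV\bigl(\rho_N\cD_\tau,\,p_\star(\cdot\mid y)\bigr)\le C\varepsilon+2\sqrt{\Esc}$.
\end{theorem}

\section{Proof outline}

This section states the intermediate results and deduces the theorems. The appendices prove those results. From now on we fix a signal $\xs$, a number $K\ge1+s+|S|+\norm\xs^2$ and an accuracy $\eta\in\{\varepsilon,\varepsilon^2\}$, and assume for a large $C$ that
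\begin{equation}\label{eq:standing}
 m\ge C\,\mathfrak m(K),\qquad\tau\le\min\{\eta,\sigma^2\},\qquad N\ge C\frac{n^4(1+R)^2\Lambda^6}{m\eta^3}.
\end{equation}
In particular, $n\ge m\ge CKL^4$ and $L\le2\Lambda$.

\paragraph{Latent representation of the tilted target.} For $t\ge0$, set
\begin{gather*}
 \Gamma=2I_m+AA^\top,\qquad\Sigma_t=\sigma^2I_m+t\Gamma,\qquad G_t=A^\top\Sigma_t^{-1}A,\\
 B_t=I_n+G_t,\qquad M_t=I_n-tG_t=\bigl(I_n+(t/a_t)A^\top A\bigr)^{-1}.
\end{gather*}
Define the energy, the free energy and the latent law by
\[
 E_t(z)=\tfrac12(y-Az)^\top\Sigma_t^{-1}(y-Az),\qquad F_t=-\log p_\star e^{-E_t},\qquad\lat_t(dz)=e^{F_t-E_t(z)}p_\star(dz).
\]
Thus $\lat_0$ is the posterior. We write $F=F_0$. For $t>0$, the target $\Pi_t$ is proportional to
\begin{equation}\label{eq:joint}
 \widetilde\Pi_t(x)=\int\exp\Bigl(-\frac{\norm{x-z}^2}{2t}-\frac{\norm{Ax-y}^2}{2a_t}\Bigr)p_\star(dz).
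\end{equation}
Normalize the integrand to a joint law of $(x,z)$. Integrating over $x$ at fixed $z$ gives $\det(2\pi tM_t)^{1/2}e^{-E_t(z)}$, so $z\sim\lat_t$. Given $z$, completing the square shows that $x$ is distributed as
\begin{equation}\label{eq:X}
 X_t=z+tA^\top\Sigma_t^{-1}(y-Az)+(tM_t)^{1/2}\xi,\qquad\xi\sim\cN(0,I_n).
\end{equation}
Given $x$, the law of $z$ is $\cD_t(x,\cdot)$. Hence $\Pi_t\cD_t=\lat_t$.

\begin{lemma}[Free energy]\label{lem:free}
Let $t_*=\sigma^2/\norm\Gamma$ and $\cI_t=\Var_{\lat_t}\dot E_t$. For all $A$, $y$ and $t\ge0$,
\begin{enumerate}
\item[(a)] $\lat_tE_t+\KL(\lat_t\|p_\star)=F_t\le F$;
\item[(b)] $\int_0^\infty(u+t_*)\,\cI_u\,du\le F$;
\item[(c)] $\TV(\lat_t,\lat_0)\le tF/t_*$.
\end{enumerate}
\end{lemma}

\subsection{The annealed transfer inequality}

\paragraph{The matrix condition.} Set $q=\lceil8KL\rceil$ and $\theta=1/(30L)$. Let $\cA$ be the event that
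\begin{equation}\label{eq:rip}
 \bigl|\norm{Av}^2-\norm v^2\bigr|\le\tfrac\theta3\norm v^2\quad\text{for all $2q$-sparse }v
\end{equation}
and $\norm A^2\le10Ln/m$. On $\cA$ we have $\norm{B_t}\le1+n/\sigma^2$, and
\begin{equation}\label{eq:onA}
 \norm{A_i}^2\ge\tfrac12,\qquad\norm\Gamma\le\frac{12Ln}m,\qquad\frac ns\norm{B_t}^{1/2}\le e^{2L}.
\end{equation}
Call $J\subseteq[n]$ \emph{flat at level $t$} if it is empty or $(B_t)_{JJ}$ has condition number at most $1+\theta$.

\begin{lemma}[Matrix condition]\label{lem:matrix}
We have $\PP(\cA^c)\le\varepsilon$. For each fixed $t>0$, the probability that $\cA$ holds and some $J$ with $|J|\le2q$ is not flat at level $t$ is at most $e^{-4L}$.
\end{lemma}

\begin{lemma}[Containment]\label{lem:contain}
On $\cA$, we have $\E_\zeta F\le m$ and $\E_\zeta\lat_t\{|\supp z|>q\}\le e^{-4L}$ for every $t\ge0$.
\end{lemma}

Together with \eqref{eq:onA}, this gives
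\begin{equation}\label{eq:GF}
 \E\bigl[\one_\cA\norm\Gamma F\bigr]\le12Ln .
\end{equation}
The following proposition contains all that we need about the sampler.

\begin{proposition}[Annealed transfer]\label{prop:transfer}
There is $\cE=\cE(A,y)\ge0$ with $\E[\one_\cA\cE]\le C\eta+\Esc(\xs)$ such that, on $\cA$,
\begin{equation}\label{eq:transfer}
 \Pi_\tau f\le\log\rho_Ne^f+\cE\qquad\text{for all measurable }f:\R^n\to[0,1].
\end{equation}
\end{proposition}

Let $\cB$ be a Borel set. For $f=\one_{\cB^c}$ we have $\log\rho_Ne^f\le1-\rho_N(\cB)/2$. For $f=\lambda\one_\cB$ with $0<\lambda\le1$, we have $\log\rho_Ne^f\le\lambda\rho_N(\cB)+\lambda^2$. Substituting these in \eqref{eq:transfer} and optimizing $\lambda$ gives
\begin{equation}\label{eq:conseq}
 \rho_N(\cB)\le2\Pi_\tau(\cB)+2\cE,\qquad\TV(\rho_N,\Pi_\tau)\le2\sqrt\cE .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:rec}}

Take $K=1+s+k+\norm\xs^2$ and $\eta=\varepsilon$. By \eqref{eq:rec-hyp}, $R=n/(s\sigma)\ge1$, so \eqref{eq:standing} holds. Let $\cB=\{x:\norm{x-\xs}>C\sigma(\sqrt k+\ell)\}$.

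\begin{lemma}[Terminal accuracy]\label{lem:terminal}
Under \eqref{eq:rec-hyp}, with a large enough constant in the definition of $\cB$, we have $\E_\zeta\Pi_\tau(\cB)\le6\varepsilon$ on $\cA$.
\end{lemma}

Lemmas~\ref{lem:matrix} and~\ref{lem:terminal} and \eqref{eq:conseq} give $\PP(\Xh_N\in\cB)\le C_1\varepsilon+2\Esc(\xs)$ for a universal $C_1\ge1$. Replacing $\varepsilon$ by $\varepsilon/C_1$ affects only the constants in the hypotheses and in the radius. \qed

\subsection{Proof of Theorem~\ref{thm:samp}}

Take $K=6(s+\log(1/\varepsilon))$ and $\eta=\varepsilon^2$. Since
\[
 \E e^{(|\supp X^\star|+\norm{X^\star}^2)/4}=\Bigl(1-\frac sn+\frac sn\sqrt2\,e^{1/4}\Bigr)^n\le e^s,
\]
we have $1+s+|\supp X^\star|+\norm{X^\star}^2\le K$ with probability at least $1-\varepsilon$. Condition on such a value $\xs$ of the signal, so that \eqref{eq:standing} holds. On $\cA$, the identity $\Pi_\tau\cD_\tau=\lat_\tau$, \eqref{eq:conseq} and Lemma~\ref{lem:free}(c) give
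\[
 \TV(\rho_N\cD_\tau,\lat_0)\le\TV(\rho_N,\Pi_\tau)+\TV(\lat_\tau,\lat_0)\le2\sqrt\cE+\tau\norm\Gamma F/\sigma^2 .
\]
By \eqref{eq:GF}, the last term contributes at most $12Ln\tau/\sigma^2\le n^2\tau/\sigma^2\le\varepsilon$ in expectation. The remaining signals and the event $\cA^c$ contribute at most $2\varepsilon$. Averaging over the signal and applying Jensen's inequality finishes the proof. \qed

\section{Discussion}

Both guarantees rest on a bound for the free energy and a weak variance inequality for the latent law. We close with two comments.
\begin{itemize}
\item \emph{Early stopping.} The proof of Theorem~\ref{thm:samp} needs only $\tau\le c\min\{\varepsilon^2,\varepsilon\sigma^2/(nL)\}$.
\item \emph{Computational efficiency.} We have not improved the number of iterations. The factor $R$ comes only from the scalar Poincar\'e inequality and is absent from the coordinate resampling inequality \eqref{eq:tensor}. It would be interesting to know whether a score-based sampler can exploit this.
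\end{itemize}

\appendix

\section{Preliminaries}

\subsection{Technical background}\label{sec:tools}

We use the following standard facts.

\paragraph{Variance and entropy} \citep{BLM13,BGL14}. A law $\mu\propto e^{-V}$ with $\nabla^2V\succeq aI$, $a>0$, satisfies the Poincar\'e inequality $\Var_\mu f\le a^{-1}\mu\norm{\nabla f}^2$. If $\Phi$ is a function of independent variables and $\Phi_i$ does not depend on the $i$-th of them, then $\Var\Phi\le\sum_i\E(\Phi-\Phi_i)^2$ (Efron--Stein). Also, $\mu f\le\KL(\mu\|\mu')+\log\mu'e^f$ (Donsker--Varadhan).

\paragraph{Girsanov's inequality} \citep{BD98}. Let $W$ be a Brownian motion, $v$ a progressively measurable process and $f$ a bounded measurable function. Then
\begin{equation}\label{eq:girsanov}
 \E f\Bigl(x+\int_0^hv_u\,du+\sqrt2W_h\Bigr)\le\log\E e^{f(x+\sqrt2W_h)}+\frac14\E\int_0^h\norm{v_u}^2du .
\end{equation}

\paragraph{Langevin diffusion} \citep{BGL14}. Let $\Pi$ be a smooth density with Lipschitz $\nabla\log\Pi$. The diffusion $dY_u=\nabla\log\Pi(Y_u)du+\sqrt2\,dW_u$ is reversible for $\Pi$, with Dirichlet form $\Pi\norm{\nabla g}^2$. If $Y_0\sim\Pi$, the spectral theorem and $1-e^{-r}\le r$ give, for a Lipschitz vector field $g\in L^2(\Pi)$,
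\begin{equation}\label{eq:stationary}
 \E\norm{g(Y_u)-g(Y_0)}^2\le2u\,\Pi\norm{\nabla g}_{\rm F}^2 .
\end{equation}

\paragraph{Hopf--Lax formula} \citep[Section~3.3]{Eva10}. For $g:\R^n\to[0,1]$ and $\lambda,r>0$, let $Q_r(x')=\inf_x\{g(x)+\lambda\norm{x-x'}^2/r\}$. Then $0\le Q_r\le g$, the map $(r,x')\mapsto Q_r(x')$ is Lipschitz on $\{r\ge r_0\}$ for each $r_0>0$, and
\begin{equation}\label{eq:HJ}
 \partial_rQ_r=-\norm{\nabla Q_r}^2/(4\lambda)\quad\text{almost everywhere}.
\end{equation}
This is usually stated for Lipschitz $g$. The general case follows by restarting at $Q_{r_0}$, which is Lipschitz because $g$ is bounded.

\subsection{The law of one coordinate}

Let $\nu(dz)=\delta_0(dz)+\omega(2\pi)^{-1/2}dz$. For $u\in\R$ and $\lambda\ge1$, the probability $\nu_{u,\lambda}\propto e^{uz-\lambda z^2/2}\nu(dz)$ is
\[
 \nu_{u,\lambda}=p\,\delta_0+(1-p)\,\cN(u/\lambda,1/\lambda),\qquad\frac p{1-p}=\frac{\sqrt\lambda}\omega\,e^{-u^2/2\lambda}.
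\]

\begin{lemma}[One coordinate]\label{lem:scalar}
\leavevmode
\begin{enumerate}
\item[(a)] The variance of $\nu_{u,\lambda}$ is at most $(3+2\log(\sqrt\lambda/\omega))/\lambda$. The same bound holds if $p$ is decreased.
\item[(b)] For bounded $C^1$ functions $f$, $\Var_{\nu_{u,\lambda}}f\le14(\omega\sqrt\lambda)^{-1}\,\nu_{u,\lambda}(f'^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $r=u^2/2\lambda$. The second moment about $u/\lambda$ is at most $(1+2pr)/\lambda$, and $pr\le r\min\{1,e^{-r}\sqrt\lambda/\omega\}\le1+\log(\sqrt\lambda/\omega)$.

(b) Substitute $z=u/\lambda+w/\sqrt\lambda$. The Gaussian part now has the standard density $\phi$, and the atom is at a point $w_0$ with $p/(1-p)=\sqrt{2\pi\lambda}\,\phi(w_0)/\omega$. Let $g(w)$ be $f(z)$ minus its Gaussian mean, so that $\int g^2\phi\le\int g'^2\phi$. On the unit interval $I$ that starts at $w_0$ and points toward the origin, $\phi(w_0)\le\sqrt e\,\phi$. Hence
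\[
 \phi(w_0)g(w_0)^2\le\phi(w_0)\int_I\bigl(g^2+2|gg'|\bigr)\le\sqrt e\int(2g^2+g'^2)\phi\le3\sqrt e\int g'^2\phi .
\]
The variance is therefore at most
\[
 pg(w_0)^2+(1-p)\int g^2\phi\le\Bigl(1+\frac{13\sqrt\lambda}\omega\Bigr)(1-p)\int g'^2\phi .
\]
Finally, $(1-p)\int g'^2\phi\le\nu_{u,\lambda}(f'^2)/\lambda$ and $\sqrt\lambda/\omega\ge1$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:free}}

The identity in (a) is the definition of relative entropy, and $F_t\le F$ because $E_t$ decreases in $t$.

With $r=y-Az$, we have $\dot E_t=-\frac12r^\top\Gamma\Sigma_t^{-2}r$ and $\ddot E_t=r^\top\Gamma^2\Sigma_t^{-3}r$. These matrices commute, and $(t+t_*)\Gamma\preceq\Sigma_t$. Therefore
\[
 0\le-(t+t_*)\dot E_t\le E_t,\qquad(t+t_*)\ddot E_t\le-2\dot E_t .
\]
Since $p_\star$ has all moments, we may differentiate under the integral to get $\dot F_t=\lat_t\dot E_t$ and $\ddot F_t=\lat_t\ddot E_t-\cI_t$. It follows that
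\[
 0\le-(t+t_*)\dot F_t\le F_t,\qquad(t+t_*)\cI_t\le-\frac d{dt}\bigl[F_t+(t+t_*)\dot F_t\bigr].
\]
By the first inequality the bracket stays in $[0,F]$, so integrating the second proves (b). The first also gives $F-F_t\le tF/t_*$. Since $\lat_t\ge e^{F_t-F}\lat_0$, we get $\TV(\lat_t,\lat_0)\le1-e^{F_t-F}\le tF/t_*$, which is (c). \qed

\subsection{Proof of Lemma~\ref{lem:contain}}

Center the energy at the signal:
\begin{equation}\label{eq:U}
 U_t(z)=E_t(z)-E_t(\xs)=\tfrac12(z-\xs)^\top G_t(z-\xs)-\sigma\zeta^\top\Sigma_t^{-1}A(z-\xs).
\end{equation}
To bound $p_\star e^{-U_t}$ from below, keep only the vectors with support $S$. This leaves a Gaussian integral in $z-\xs$, and dropping its linear term can only decrease it. By \eqref{eq:onA}, for every $\zeta$,
\[
 p_\star e^{-U_t}\ge(s/n)^{|S|}e^{-2s}\,e^{-\norm\xs^2/2}\det\bigl((B_t)_{SS}\bigr)^{-1/2}\ge e^{-2KL}.
\]
At $t=0$ this says $F\le\norm\zeta^2/2+2KL$, so $\E_\zeta F\le m$. Next, $\sigma^2A^\top\Sigma_t^{-2}A\preceq G_t$ gives $\E_\zeta e^{-U_t(z)}\le1$ for each $z$. A binomial Chernoff bound then yields
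\[
 \E_\zeta\lat_t\{|\supp z|>q\}\le e^{2KL}p_\star\{|\supp z|>q\}\le e^{2KL+2s-q}\le e^{-4L}. \tag*{\qed}
\]

\section{Annealed transfer inequality}

In this appendix we work on the event $\cA$.

\subsection{Weak variance inequality}

Let $Z,Z'$ be independent with law $\lat_t$, and let $\beta_t$ be the probability, given $(A,y)$, that $J=\supp Z\cup\supp Z'$ is not flat at level $t$. Then
\begin{equation}\label{eq:beta}
 \E[\one_\cA\beta_t]\le3e^{-4L}\quad\text{for }t>0,\qquad\beta_t=0\quad\text{for }t\ge1/\theta .
\end{equation}
The first bound follows from Lemmas~\ref{lem:matrix} and~\ref{lem:contain}. The second holds because $0\preceq G_t\preceq I_n/t$.

\begin{lemma}[Weak variance inequality]\label{lem:wvi}
For every $C^1$ function $f:\R^n\to[0,1]$,
\[
 \Var_{\lat_t}f\le40R\norm{\Sigma_t}\,\lat_t\norm{\nabla f}^2+\beta_t .
\]
\end{lemma}

\begin{proof}
Let $\Phi=f(Z)-f(Z')$. By symmetry, $\E[\Phi\mid J]=0$, so $2\Var_{\lat_t}f=\E\Var(\Phi\mid J)$.

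\paragraph{Step 1: decouple the coordinates.} Throughout this step, condition on a nonempty flat value of $J$. Let $\lambda=\norm{(B_t)_{JJ}}$ and $V=(Z_J,Z'_J)$. Let $\Xi$ act as $\lambda I-(B_t)_{JJ}$ on each of the two copies, so that $0\preceq\Xi\preceq\theta\lambda I$. Observe $Y=\Xi^{1/2}V+\xi$, with $\xi$ an independent standard Gaussian vector.

The density of $\lat_t$ with respect to $\nu^{\otimes n}$ is $\exp(-z^\top B_tz/2)$ times the exponential of an affine function. Conditioning on $Y$ turns the quadratic form of each copy into $\lambda\norm z^2/2$. Given $Y$, the pairs $(Z_i,Z_i')$, $i\in J$, are thus independent, and each has a law $\nu_{u,\lambda}\otimes\nu_{u',\lambda}$ conditioned to avoid $(0,0)$. This conditioning only decreases the weight of the atom in each marginal. By Lemma~\ref{lem:scalar}(a) and \eqref{eq:onA}, each coordinate has variance at most $7L/\lambda$. Hence
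\[
 \Cov(V\mid Y)\preceq(14L/\lambda)I,\qquad\Cov(\Xi^{1/2}V\mid Y)\preceq\tfrac12I .
\]
The negative log-density of $Y$ has Hessian $I-\Cov(\Xi^{1/2}V\mid Y)\succeq I/2$. Moreover, $\nabla_Y\E[\Phi\mid Y]=\Cov(\Xi^{1/2}V,\Phi\mid Y)$ has squared norm at most $\Var(\Phi\mid Y)/2$, by Cauchy--Schwarz. The Poincar\'e inequality for $Y$ gives $\Var\E[\Phi\mid Y]\le\E\Var(\Phi\mid Y)$, and so
\[
 \Var\Phi\le2\,\E\Var(\Phi\mid Y).
\]

\paragraph{Step 2: remove the conditioning.} Let $f_i$ be the conditional mean of $f$ under $\lat_t$ given all coordinates except the $i$-th, and let $\Phi_i=f_i(Z)-f_i(Z')$. Applying Efron--Stein to the pairs given $(J,Y)$ shows that, for flat $J$,
\[
 \Var(\Phi\mid J)\le2\sum_{i=1}^n\E\bigl[(\Phi-\Phi_i)^2\mid J\bigr].
\]
For the other $J$, use $|\Phi|\le1$. Now average over $J$. Unconditionally, $Z$ and $Z'$ are independent, so $\E(\Phi-\Phi_i)^2=2\lat_t(f-f_i)^2$. We obtain
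\begin{equation}\label{eq:tensor}
 \Var_{\lat_t}f\le2\sum_{i=1}^n\lat_t(f-f_i)^2+\beta_t .
\end{equation}
Given the other coordinates, $Z_i$ has a law $\nu_{u,\lambda}$ with $\lambda=(B_t)_{ii}\ge1+1/(2\norm{\Sigma_t})$. Lemma~\ref{lem:scalar}(b) turns \eqref{eq:tensor} into the claim with constant $40(n/s)\min\{1,\norm{\Sigma_t}^{1/2}\}$. This is at most $40R\norm{\Sigma_t}$ because $\norm{\Sigma_t}\ge\sigma^2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:transfer}}

\paragraph{Step 1: smoothness and parameters.} The Hessian of $\log p_t$ at $x$ is $t^{-2}\Cov\cD_t(x,\cdot)-I_n/t$, and $\cD_t(x,\cdot)$ is the product of the laws $\nu_{x_i/t,\,1+1/t}$. By Lemma~\ref{lem:scalar}(a), this Hessian has norm at most $5\Lambda/t$ for $t\ge\tau$. Also, $\norm{A^\top A}_{\rm F}/a_t\le\sqrt m\norm A^2/(2t)$. Hence
\begin{equation}\label{eq:hess}
 \norm{\nabla^2\log\Pi_t}_{\rm F}\le H/t\quad\text{for }t\ge\tau,\qquad H=15\Lambda n/\sqrt m .
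\end{equation}
The definition of $\gamma$ and \eqref{eq:standing} give
\begin{equation}\label{eq:calib}
 \frac{N\gamma^2n^2}m=\frac{n(1+R)}{N\gamma}=\Bigl[\frac{n^4(1+R)^2}{mN}\Bigr]^{1/3}\le\frac\eta{\Lambda^2},\qquad
 \gamma H\le15\sqrt{\frac\eta N}\le\frac\eta{n\Lambda}.
\end{equation}
Since $\log(T/\tau)\le2\Lambda$, we also have $t_j-t_{j+1}\le2\Lambda t_j/N\le t_j/2$.

\paragraph{Step 2: bound the speed of the targets.} We claim that every Lipschitz $f:\R^n\to[0,1]$ satisfies
\begin{equation}\label{eq:speed}
 |\partial_t\Pi_tf|\le\alpha_t\bigl(\Pi_t\norm{\nabla f}^2\bigr)^{1/2}+\sqrt{\beta_t\cI_t},\qquad
 \alpha_t^2=\frac{2(2F+n)}t+80R\norm{\Sigma_t}\cI_t .
\end{equation}
The law $\Pi_t$ is a finite mixture of nondegenerate Gaussians with parameters smooth in $t$, so its density is $C^1$ in $t$ as an element of $L^1$. By mollification we may thus assume that $f$ is smooth. Put $\bar f(z)=\E_\xi f(X_t)$, with $X_t$ as in \eqref{eq:X}. Differentiating $\Pi_tf=\lat_t\bar f$ gives
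\[
 \partial_t\Pi_tf=\E\langle\nabla f(X_t),\dot X_t\rangle-\Cov_{\lat_t}(\dot E_t,\bar f).
\]

In the first term, $\dot X_t=\sigma^2A^\top\Sigma_t^{-2}(y-Az)+\partial_t(tM_t)^{1/2}\xi$. The first summand has squared norm at most $2E_t(z)/t$, because $tAA^\top\preceq\Sigma_t$ and $\sigma^2I_m\preceq\Sigma_t$. In an eigenbasis of $A^\top A$, the matrix $tM_t=(I_n/t+A^\top A/a_t)^{-1}$ increases with $t$, while $M_t\preceq I_n$ decreases. Thus $0\preceq\partial_t(tM_t)^{1/2}\preceq I_n/(2\sqrt t)$. By Lemma~\ref{lem:free}(a), $\E\norm{\dot X_t}^2\le(2F+n)/t$.

In the second term, the Jacobian of $z\mapsto X_t$ is $M_t\preceq I_n$, so $\lat_t\norm{\nabla\bar f}^2\le\Pi_t\norm{\nabla f}^2$. Cauchy--Schwarz in both terms and Lemma~\ref{lem:wvi} for $\bar f$ prove \eqref{eq:speed}.

\paragraph{Step 3: analyze one update.} Let $\mathcal K_j$ be the kernel of the $j$-th update \eqref{eq:alg}. Given a measurable $f:\R^n\to[0,1]$, set $f_N=f$ and $f_j=\log\mathcal K_je^{f_{j+1}}$. These functions take values in $[0,1]$, and $\rho_0e^{f_0}=\rho_Ne^f$.

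Fix $j$ and two points $x,x'$. Let $Y$ be the Langevin diffusion of $\Pi_{t_{j+1}}$ started at $x'$. We can view its endpoint as an update from $x$ with an additional drift:
\begin{gather*}
 Y_{h_j}=x+h_j(b_j+\Delta_j)(x)+\int_0^{h_j}v_u\,du+\sqrt2W_{h_j},\\
 v_u=\frac{x'-x}{h_j}+b_{j+1}(Y_u)-b_j(x)-\Delta_j(x).
\end{gather*}
Since $\gamma H\le1$, the field $b_j$ is $h_j^{-1}$-Lipschitz, so
\[
 \norm{v_u}\le2\norm{x-x'}/h_j+\norm{b_{j+1}(Y_u)-b_j(x')}+\norm{\Delta_j(x)}.
\]
Set $e_j(x')=\E\int_0^{h_j}\norm{b_{j+1}(Y_u)-b_j(x')}^2du$. Then \eqref{eq:girsanov} gives
\begin{equation}\label{eq:shift}
 \E f_{j+1}(Y_{h_j})-e_j(x')\le g(x)+\frac3{h_j}\norm{x-x'}^2,\qquad g=\min\bigl\{1,\,f_j+h_j\norm{\Delta_j}^2\bigr\}.
\end{equation}
The truncation at $1$ is allowed because the left side is at most $1$.

Let $d=t_j-t_{j+1}$, and let $Q_r$ be the Hopf--Lax evolution of $g$ with $\lambda=3d/h_j\le6\Lambda/(N\gamma)$. The infimum over $x$ of the right side of \eqref{eq:shift} is $Q_d(x')$. Integrate over $x'\sim\Pi_{t_{j+1}}$ and use stationarity to get
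\[
 \Pi_{t_{j+1}}f_{j+1}-\Pi_{t_{j+1}}e_j\le\Pi_{t_{j+1}}Q_d .
\]
The function $r\mapsto\Pi_{t_j-r}Q_r$ is locally Lipschitz on $(0,d]$. Its upper limit at $0$ is at most $\Pi_{t_j}g$, since $Q_r\le g$. By \eqref{eq:speed} and \eqref{eq:HJ}, with $t=t_j-r$, its derivative is almost everywhere at most
\[
 \alpha_t\bigl(\Pi_t\norm{\nabla Q_r}^2\bigr)^{1/2}+\sqrt{\beta_t\cI_t}-\frac{\Pi_t\norm{\nabla Q_r}^2}{4\lambda}\le\lambda\alpha_t^2+\sqrt{\beta_t\cI_t}.
\]
Integrating in $r$ yields the one-step inequality
\[
 \Pi_{t_{j+1}}f_{j+1}\le\Pi_{t_j}f_j+h_j\Pi_{t_j}\norm{\Delta_j}^2+\Pi_{t_{j+1}}e_j+\int_{t_{j+1}}^{t_j}\Bigl(\frac{6\Lambda}{N\gamma}\alpha_t^2+\sqrt{\beta_t\cI_t}\Bigr)dt .
\]
Sum over $j$ and use $\Pi_Tf_0\le\log\rho_0e^{f_0}+\KL(\Pi_T\|\rho_0)$. This proves \eqref{eq:transfer} with
\[
 \cE=\sum_{j<N}h_j\Pi_{t_j}\norm{\Delta_j}^2+\KL(\Pi_T\|\rho_0)+\frac{6\Lambda}{N\gamma}\int_\tau^T\alpha_t^2\,dt+\int_\tau^T\sqrt{\beta_t\cI_t}\,dt+\sum_{j<N}\Pi_{t_{j+1}}e_j .
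\]

\paragraph{Step 4: average the errors.} The first term of $\cE$ has mean $\Esc(\xs)$. We show that each of the others, multiplied by $\one_\cA$, has mean at most $C\eta$. Recall that $\E_\zeta F\le m\le n$.

\emph{Initialization.} The law $\rho_0$ is that of \eqref{eq:X} at $t=T$ and $z=0$. Changing $z$ shifts this Gaussian by $M_Tz$, so convexity gives $\KL(\Pi_T\|\rho_0)\le\lat_T\norm z^2/(2T)$. By Donsker--Varadhan and Lemma~\ref{lem:free}(a),
\[
 \tfrac14\lat_T\norm z^2\le F+\log p_\star e^{\norm z^2/4}\le F+s .
\]
The mean of this term is therefore at most $4n/T=4\tau\le4\eta$.

\emph{Movement.} Since $\norm{\Sigma_t}=\norm\Gamma(t+t_*)$, Lemma~\ref{lem:free}(b) gives
\[
 \int_\tau^T\alpha_t^2\,dt\le4\Lambda(2F+n)+80R\norm\Gamma F .
\]
By \eqref{eq:GF} this has mean at most $Cn(1+R)\Lambda$, and \eqref{eq:calib} gives the claim.

\emph{Defect.} By Cauchy--Schwarz and Lemma~\ref{lem:free}(b), this term is at most $(F/t_*)^{1/2}(\int_0^\infty\beta_t\,dt)^{1/2}$. By Cauchy--Schwarz again, \eqref{eq:GF} and \eqref{eq:beta}, its mean is at most
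\[
 \bigl(12Ln\sigma^{-2}\cdot90Le^{-4L}\bigr)^{1/2}\le C\varepsilon^2\le C\eta,
\]
where we used $L^2\le n$ and the definition of $L$.

\emph{Discretization.} By \eqref{eq:stationary}, \eqref{eq:hess} and $h_j\le2\gamma t_{j+1}$,
\[
 \Pi_{t_{j+1}}e_j\le8\gamma^2H^2+2h_j\Pi_{t_{j+1}}\norm{b_j-b_{j+1}}^2 .
\]
Here $b_j-b_{j+1}=\nabla w_j$ for $w_j=\log(\widetilde\Pi_{t_j}/\widetilde\Pi_{t_{j+1}})$. The function $w_j$ is nonnegative, because \eqref{eq:joint} increases with $t$, and its Hessian has norm at most $2H/t_{j+1}$. Minimizing its quadratic Taylor upper bound gives $\norm{\nabla w_j}^2\le4Hw_j/t_{j+1}$. By Jensen's inequality, $\Pi_{t_{j+1}}w_j\le\log(\int\widetilde\Pi_{t_j}/\int\widetilde\Pi_{t_{j+1}})$, and these bounds telescope. Since $\int\widetilde\Pi_t=\det(2\pi tM_t)^{1/2}e^{-F_t}$ and $M_T\preceq M_\tau$, their sum is at most $\frac n2\log(T/\tau)+F$. Thus
\[
 \sum_{j<N}\Pi_{t_{j+1}}e_j\le8N\gamma^2H^2+16\gamma H(n\Lambda+F),
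\]
which has mean at most $C\eta$ by \eqref{eq:calib}. \qed

\section{Terminal guarantee}

We prove Lemma~\ref{lem:terminal}, taking $c\le1/4$ in \eqref{eq:rec-hyp}. Put $\iota=1/(30\ell)\ge\theta$, $a_-=1-2\iota$ and $a_+=1+\iota$.

\paragraph{Step 1: compare with a product measure.} Write $z=\xs+\sigma v$ and $g=\sigma^2A^\top\Sigma_\tau^{-1}\zeta$, so that \eqref{eq:U} reads $U_\tau=\frac12\sigma^2v^\top G_\tau v-g^\top v$. Since $\tau\norm\Gamma\le12L\sigma^2/m\le\theta\sigma^2/3$, \eqref{eq:rip} gives
\[
 (1-\iota)\norm v^2\le\sigma^2v^\top G_\tau v\le(1+\iota)\norm v^2\qquad\text{for all $2q$-sparse }v .
\]
Also $\Cov g\preceq\sigma^2G_\tau$, so $\Cov g_J\preceq a_+I$ whenever $|J|\le q$.

Consider $\mathcal M=\lat_\tau[\one_{\{|\supp z|\le q\}}e^{\iota\norm v^2/2}]$, a ratio of two integrals against $e^{-U_\tau}(\delta_0+\omega\cN(0,1))^{\otimes n}$. In the numerator, $v$ is $2q$-sparse, so $\iota\norm v^2/2-U_\tau\le g^\top v-a_-\norm v^2/2$. In the denominator, keep only the support $S$, where $-U_\tau\ge g^\top v-a_+\norm v^2/2$. Both bounds separate over the coordinates. For $z_i\sim\cN(0,1)$, a Gaussian integral gives
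\[
 \psi_i(a)\coloneqq\E_{z_i}e^{g_iv_i-av_i^2/2}=\frac\sigma{\sqrt{a+\sigma^2}}\exp\Bigl(-\frac{(\xs_i)^2}2+\frac{(g_i-\sigma\xs_i)^2}{2(a+\sigma^2)}\Bigr).
\]
The atom $z_i=0$ contributes $o_i=\exp(-g_i\xs_i/\sigma-a_-(\xs_i)^2/2\sigma^2)$ to the numerator, and $o_i=1$ for $i\notin S$. Therefore
\begin{equation}\label{eq:product}
 \mathcal M\le\Psi\prod_{i\in S}\frac{o_i+\omega\psi_i(a_-)}{\omega\psi_i(a_+)},\qquad
 \Psi=\sum_{J\subseteq S^c,\ |J|\le q}\ \prod_{i\in J}\omega\psi_i(a_-).
\end{equation}

\paragraph{Step 2: bound the factors on the support.} By Gaussian tail bounds, $\max_ig_i^2\le C\ell$ and $\norm{g_S}^2\le C(k+\ell)$ with probability at least $1-2\varepsilon$. On this event, the lower bound on $|\xs_i|$ in \eqref{eq:rec-hyp} gives, for $i\in S$,
\[
 \frac{o_i}{\omega\psi_i(a_-)}\le\frac{2n}\sigma\exp\Bigl(\frac{|g_i\xs_i|}\sigma-\frac{(\xs_i)^2}{4\sigma^2}\Bigr)\le\frac1n .
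\]
Moreover, $|(\log\psi_i)'|\le1+(g_i-\sigma\xs_i)^2$ on $[a_-,a_+]$. The logarithm of the product over $S$ in \eqref{eq:product} is thus at most
\[
 1+3\iota\bigl(k+2\norm{g_S}^2+2\sigma^2\norm\xs^2\bigr)\le C\iota(k+\ell^2).
\]

\paragraph{Step 3: bound the sum off the support.} Let $p=1-4\iota$, so that $pa_+/a_-\le1-\iota$. For $|J|\le q$ we then have $\E e^{p\norm{g_J}^2/2a_-}\le\iota^{-|J|/2}$. For $i\notin S$, \eqref{eq:rec-hyp} gives
\[
 \omega\psi_i(a_-)\le2\omega\sigma e^{g_i^2/2a_-}\le(n\sqrt\ell)^{-1}e^{g_i^2/2a_-}.
\]
By subadditivity of $r\mapsto r^p$,
\[
 \E_\zeta\Psi^p\le\bigl(1+(n\sqrt\ell)^{-p}\iota^{-1/2}\bigr)^n\le\exp\bigl(\sqrt{30}\,(n\sqrt\ell)^{4\iota}\bigr)\le e^8 .
\]
Hence $\log\Psi\le16\ell=C\iota\ell^2$ with probability at least $1-\varepsilon$.

\paragraph{Step 4: conclude.} With probability at least $1-3\varepsilon$ over $\zeta$, we have shown that $\log\mathcal M\le C\iota(k+\ell^2)$. On that event, Markov's inequality gives
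\[
 \lat_\tau\bigl\{|\supp z|\le q,\ \norm v^2>C'(k+\ell^2)\bigr\}\le e^{-\ell}\le\varepsilon
\]
for a universal $C'$. By Lemma~\ref{lem:contain}, $\norm{z-\xs}\le C\sigma(\sqrt k+\ell)$ with probability at least $1-5\varepsilon$ over $(\zeta,z)$. Finally, \eqref{eq:X} can be written as
\[
 X_\tau-\xs=M_\tau(z-\xs)+\bigl[\tau\sigma A^\top\Sigma_\tau^{-1}\zeta+(\tau M_\tau)^{1/2}\xi\bigr].
\]
The bracket is a centered Gaussian vector with covariance at most $\tau^2G_\tau+\tau M_\tau=\tau I_n$. With probability at least $1-\varepsilon$, its squared norm is at most $C\tau(n+\ell)\le C\sigma^2\ell$. Since $\norm{M_\tau}\le1$, a union bound finishes the proof. \qed

\section{Verification of the matrix condition}

We prove Lemma~\ref{lem:matrix} for each family.

\subsection{Sampled orthonormal bases and frames}

Here $AA^\top=(n/m)I_m$. The bound on $\norm A$ is immediate, and $G_t$ is a positive multiple of $A^\top A$. Under \eqref{eq:rip}, every $J$ with $|J|\le2q$ is therefore flat at every level, since $(1+\theta/3)/(1-\theta/3)\le1+\theta$. It remains to verify \eqref{eq:rip}.

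For frames, Gershgorin's theorem gives $\norm{A_J^\top A_J-I}\le2q\kappa_f/\sqrt m\le\theta/3$.

For bases, first keep each row independently with probability $m/n$, with the same scaling $\sqrt{n/m}$. By \citet[Theorem~4.1]{Dir15}, the restricted isometry constant of order $r$ is then below $\delta\in(0,1)$ with probability at least $1-\varepsilon'$, provided that
\[
 m\ge Cr\kappa_b^2\delta^{-2}\max\{\log^2r\,\log m\,\log n,\ \log(1/\varepsilon')\}.
\]
By \eqref{eq:standing}, this applies with $r=2q$, $\delta=\theta/3$ and $\varepsilon'=\varepsilon/(n+1)$. The number of rows kept equals its mode $m$ with probability at least $1/(n+1)$. Conditioning on this event gives the law of $A$, so $\PP(\cA^c)\le\varepsilon$.

\subsection{Independent sub-Gaussian entries}

\paragraph{Step 1: flatness at a fixed level.} Fix $t\ge0$ and $J$ with $1\le|J|\le2q$. Set
\[
 Q=(a_tI_m+tA_{J^c}A_{J^c}^\top)^{-1},\qquad W=A_J^\top QA_J .
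\]
From $\Sigma_tQA_J=A_J(I+tW)$ we get $(B_t)_{JJ}=I+W(I+tW)^{-1}$. The function $w\mapsto1+w/(1+tw)$ increases and its ratio to $w$ decreases, so it does not increase condition numbers. Thus $J$ is flat as soon as
\begin{equation}\label{eq:W}
 \Bigl\lVert W-\frac{\tr Q}mI\Bigr\rVert\le\frac\theta3\cdot\frac{\tr Q}m .
\end{equation}

The singular value bound of \citet[Theorem~4.6.1]{Ver18} says that, with probability at least $1-2e^{-m}$, every unit vector $u\in\R^m$ satisfies $\bigl|\norm{A_{J^c}^\top u}-\sqrt{|J^c|/m}\bigr|\le C\kappa^2$. The extreme eigenvalues of $A_{J^c}A_{J^c}^\top$ then obey $\lambda_{\max}\le2\lambda_{\min}+C\kappa^4$. As $t\le a_t$, the matrix $Q$ has condition number at most $C\kappa^4$, so $\tr Q/\norm Q\ge cm/\kappa^4$.

Condition on such an $A_{J^c}$. For a unit vector $v\in\R^J$, the entries of $Y=\sqrt mA_Jv$ are independent and centered, with unit variance and sub-Gaussian norm at most $C\kappa$. The Hanson--Wright inequality \citep[Theorem~1.1]{RV13} states that
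\[
 \PP\bigl(|Y^\top QY-\tr Q|>r\bigr)\le2\exp\Bigl(-c\min\Bigl\{\frac{r^2}{\kappa^4\norm Q_{\rm F}^2},\frac r{\kappa^2\norm Q}\Bigr\}\Bigr).
\]
Take $r=\theta\tr Q/6$. Since $\norm Q_{\rm F}^2\le\norm Q\tr Q$, the right side is at most $2e^{-c\theta^2m/\kappa^8}$. The norm in \eqref{eq:W} is at most twice the largest absolute value of the quadratic form on a $1/4$-net of the sphere, which can be chosen with at most $9^{2q}$ points. There are at most $n^{2q}$ sets $J$. Hence \eqref{eq:W} holds for all of them except with probability at most
\[
 4(9n)^{2q}e^{-c\theta^2m/\kappa^8}\le e^{-4L},
\]
by \eqref{eq:standing}. This proves the second claim of the lemma.

\paragraph{Step 2: the event $\cA$.} At $t=0$, \eqref{eq:W} for all $J$ is exactly \eqref{eq:rip}. In particular, it gives $\norm{A_i}^2\le2$ for all $i$. The matrix Chernoff bound \citep[Theorem~1.1]{Tro12} implies the following: if $X_i$ are independent $m\times m$ matrices with $0\preceq X_i\preceq bI$ and $\sum_i\E X_i\preceq\mu I$, then $\PP(\norm{\sum_iX_i}\ge r)\le m(e\mu/r)^{r/b}$ for $r\ge\mu$. Apply it to $X_i=A_iA_i^\top\one_{\{\norm{A_i}^2\le2\}}$, with $b=2$, $\mu=n/m$ and $r=10Ln/m$. Under \eqref{eq:rip} we have $\sum_iX_i=AA^\top$, so
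\[
 \PP(\cA^c)\le e^{-4L}+me^{-5L}\le\varepsilon . \tag*{\qed}
\]

\end{document}
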